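# A Distributed Newton Method with Fifth-Root Complexity for Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed Newton method for consensus optimization under the assumptions of Tutunov, Bou Ammar and Jadbabaie: the $n$ local costs have condition number $\kappa$ and $\delta$-Lipschitz inverse Hessians. Let $R$ be $\delta$ times the root-mean-square norm of the local gradients at the optimum. The method converges quadratically after
$$\tilde O\big(1+\min\{\sqrt\kappa,\ (\kappa R^2)^{1/5},\ (nR^2)^{1/3}\}\big)$$
Newton steps, whatever the graph and the dimension. The fifth root comes from the observation that, once the dual is regularized, a small fraction of the nodes may change their Hessians arbitrarily without spoiling the Newton step. We also prove a lower bound for deterministic methods that matches up to a power of $\log\kappa$.

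## 1 Introduction

When a data set is spread over a network, fitting a model means minimizing a sum of private costs while the processors agree on one parameter vector. Network-wide exchanges are often much slower than local computation, so their number is a natural measure of efficiency.

Two families of methods are relevant. First-order methods need $\Theta(\sqrt\kappa\log(1/\eta))$ exchanges to reach accuracy $\eta$ [2]. Second-order methods use curvature to do better, and decentralized versions offer fast rates for similar costs [3] or local quadratic convergence [4]. When the Hessians are Lipschitz, the recent method of [5] has exponent $1/3$ in the second-order condition number, and the optimal centralized exponent is $2/7$ [6, 7, 8]. When the Hessians are stable on balls, the exponent is $2/3$ in the ratio of the initial distance to the radius of the balls [9, 10].

Tutunov, Bou Ammar and Jadbabaie [1] study dual Newton iterations for costs with Lipschitz *inverse* Hessians. Their main theorem describes a strict decrease phase, a quadratic phase and a terminal phase. Let $p$ be the dimension, $\chi$ the condition number of the graph Laplacian, and $a\ge R^2/2$ the normalized initial duality gap. Their constants bound the first phase by $O(np^2\chi^4\kappa a)$ iterations. Their terminal phase is linear, with factor $1-\Theta(\kappa^{-2}\chi^{-4})$, however accurate the directions are.

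**Contributions:** Under the same assumptions, we give a method that:

- *i)* shortens the first phase to $\tilde O(1+(\kappa a)^{1/5})$ Newton steps or fewer, with no dependence on $n$, $p$ or $\chi$;
- *ii)* then converges quadratically to any accuracy when directions are exact;
- *iii)* is optimal among deterministic methods in high dimension, jointly in $n$, $\kappa$ and $R$, up to a power of $\log\kappa$.

The best $n$-independent bound we can extract from earlier second-order methods is $\tilde O((\kappa a)^{1/3})$; see Section 6.1.

Our outer loop is Monteiro–Svaiter acceleration [6] with the momentum damping of Carmon et al. [8]. That framework is known to give exponent $1/5$ if a proximal step with penalty $\sigma$ can travel a distance of order $\sqrt\sigma$. Earlier work obtains such steps from a Lipschitz third derivative [8, 13]. We assume no third derivative. The new ingredients are a way to obtain these steps from averaging over nodes (Lemmas 2 and 3) and the matching lower bound.

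## 2 Aggregated Linear Systems

Every Newton direction in this paper solves a system
$$Hd=b,\qquad H=\frac1n\sum_{i=1}^nH_i,\qquad b=\frac1n\sum_{i=1}^n b_i, \tag{1}$$
where node $i$ holds a positive definite $p\times p$ matrix $H_i$ and a vector $b_i$. We write $|\cdot|$ for the Euclidean norm and $|d|_H^2=d^{\mathsf T}Hd$. As in [1], inexact solutions are allowed.

**Definition 1.** A vector $d$ is an *$\epsilon$-approximate solution* of (1) if $|d-H^{-1}b|_H\le\epsilon|H^{-1}b|_H$. A *Newton step of size $t$* on a function $\Psi$ replaces $z$ by $z+td$, where $d$ is an $\epsilon$-approximate solution of $\nabla^2\Psi(z)d=-\nabla\Psi(z)$.

The dual Newton system of [1] also contains a system of the form (1). At local points $x_i$ with Hessians $H_i$, its exact solution changes the multiplier of node $i$ by $H_i(c-x_i)$, where $(\sum_iH_i)c=\sum_iH_ix_i$.

On a graph of diameter $D$, one can solve (1) exactly by summing along a fixed breadth-first tree and broadcasting the answer. This takes $O(D)$ rounds with messages of $O(p^2)$ numbers. By pipelining columns, it takes $O(D+p)$ rounds with messages of $p$ numbers.

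## 3 Distributed Global Consensus

### 3.1 Primal Problem

The $n\ge2$ nodes of a connected undirected graph seek the minimizer $x^\star$ of
$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^p,$$
where only node $i$ knows $f_i$. Put $F^\star=F(x^\star)$. As in [1], local minimization problems are solved exactly and the following holds.

**Assumption 1.** Each $f_i$ is twice continuously differentiable. There are $\gamma,\Gamma,\delta>0$ such that, for all $x,x'$:

- $\gamma I\preceq\nabla^2f_i(x)\preceq\Gamma I$;
- $\|\nabla^2f_i(x)^{-1}-\nabla^2f_i(x')^{-1}\|_{\rm op}\le\delta|x-x'|$.

Enlarging $\Gamma$ by a factor of at most two, we take $\kappa=\Gamma/\gamma\ge2$ to be a power of two. Put $\Lambda=1+\ln\kappa$ and $m=\min\{n,\kappa\}$. Disagreement between the nodes is measured by
$$\zeta^2=\frac1n\sum_i|\nabla f_i(x^\star)|^2,\qquad \Delta=F^\star-\frac1n\sum_i\min f_i ,$$
or, in dimensionless form, by $R=\delta\zeta$ and $a=\delta^2\Gamma\Delta$. All constants in $O(\cdot)$ are absolute.

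### 3.2 Dual Problem

For tuples $u=(u_1,\dots,u_n)\in(\mathbb R^p)^n$ we use the averaged inner product $\langle u,v\rangle=\frac1n\sum_iu_i^{\mathsf T}v_i$ and its norm $\|\cdot\|$. A vector $z\in\mathbb R^p$ is identified with $(z,\dots,z)$. Let $U=\{u:\sum_iu_i=0\}$. The orthogonal projection $\Pi$ onto $U$ subtracts the mean.

Let $g_i$ be the Fenchel conjugate of $f_i$, let $S_i=\nabla^2g_i$, and put
$$G(u)=\frac1n\sum_ig_i(u_i).$$
The dual problem is to minimize $G$ over $U$. This is the dual of [1], written in the variable $u=-(\mathcal L\otimes I)\lambda$, where $\mathcal L$ is the Laplacian.

The function $G$ is $1/\Gamma$-strongly convex, and its gradient $\nabla G(u)=(\nabla g_i(u_i))_i$ is $1/\gamma$-Lipschitz. Its minimizer on $U$ is $u^\star=(\nabla f_i(x^\star))_i$, with value $G^\star=-F^\star$. Thus $\zeta=\|u^\star\|$ and $\Delta=G(0)-G^\star$, so
$$\frac{\zeta^2}{2\Gamma}\le\Delta\le\frac{\zeta^2}{2\gamma},\qquad R^2\le 2a. \tag{2}$$

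Assumption 1 bounds the change of $S_i$ additively. It also implies a multiplicative bound with no loss in $\kappa$.

**Lemma 1.** *For all $u,v\in\mathbb R^p$, $\;S_i(u)\preceq e^{\delta|u-v|}S_i(v)$.*

This is the Hessian stability associated with quasi-self-concordance [16, 10]. For three times differentiable functions of one variable, it is an instance of the conjugacy rule in [11].

**Dual Function Properties:** For a center $w\in U$ and a penalty $0<\sigma\le1/\gamma$, define
$$Q_\sigma(u)=G(u)+\frac\sigma2\|u-w\|^2,\qquad \Phi_\sigma(z)=\max_{u\in(\mathbb R^p)^n}\{\langle z,u\rangle-Q_\sigma(u)\}.$$
Minimizing $\Phi_\sigma$ over $\mathbb R^p$ is dual to minimizing $Q_\sigma$ over $U$, as in the augmented Lagrangian method [12].

The maximizer $u_\sigma(z)$ is computed locally. Its $i$th entry is $\nabla f_i(x_i)$, where $x_i$ minimizes $f_i(x)-w_i^{\mathsf T}x+|x-z|^2/(2\sigma)$. The gradient $\nabla\Phi_\sigma(z)$ is the mean of these entries. Differentiating $\nabla g_i(u_i)+\sigma(u_i-w_i)=z$ gives
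$$\nabla^2\Phi_\sigma(z)=H_\sigma(u_\sigma(z)),\qquad H_\sigma(u)=\frac1n\sum_i\big(S_i(u_i)+\sigma I\big)^{-1}.$$
Newton systems for $\Phi_\sigma$ therefore have the form (1).

**Lemma 2.** *We have $\frac\gamma2I\preceq H_\sigma(u)\preceq\frac1\sigma I$ for all $u$. Moreover, $H_\sigma(u)\preceq5H_\sigma(u')$ whenever*
$$\|u-u'\|\le r(\sigma):=\frac1\delta\sqrt{\max\{1/n,\ \gamma\sigma\}}.$$

Asking every local Hessian to stay stable gives only the radius $1/(\delta\sqrt n)$. The second term in $r(\sigma)$ removes the dependence on $n$.

## 4 Accelerated Newton for General Consensus

The method has three layers. The innermost approximates a proximal step on the dual. It starts at a penalty for which $\Phi_\sigma$ is well conditioned, and halves the penalty for as long as Lemma 2 applies. Call the numbers $2^{-j}/\gamma$, $j=0,1,\dots$, *levels*, and put $J(\theta)=\lceil54\ln(2/\theta)\rceil$. Throughout, $0\le\epsilon\le1/4$.

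**Algorithm 1: Prox$(w,\sigma)$**, for $w\in U$ and a level $\sigma$.

1. Set $\tau=1/\gamma$ and $z=\frac1n\sum_i\nabla g_i(w_i)$.
2. Update $z$ by $J(1/4)$ Newton steps of size $1/5$ on $\Phi_\tau$.
3. If $\tau>\sigma$ and $\|u_\tau(z)-w\|\le r(\tau)/16$, halve $\tau$ and go to line 2.
4. Take $J(\gamma\tau/6)$ further such steps. Return $(u,\tau,z)$, where $u=\Pi u_\tau(z)$.

**Lemma 3.** *Algorithm 1 takes $O(\log(2/(\gamma\sigma)))$ Newton steps. Its output satisfies $\sigma\le\tau\le1/\gamma$ and:*

1. $\|\Pi\nabla G(u)+\tau(u-w)\|\le\frac\tau2\|u-w\|$.
2. *If $\tau>\sigma$, then $\|u-w\|\ge r(\sigma)/24$.*
3. *If $\sigma=1/\Gamma$ and $G(w)-G^\star\le1/(800\delta^2\Gamma m)$, then $F(z)+G(w)\le5(G(w)-G^\star)$.*

The middle layer keeps a weight $A$ and two points $y,v\in U$. It doubles $A$ using the damped update of [8].

**Algorithm 2: Epoch$(A,y,v)$.** Let $A_0=A$. For $N=1,2,4,\dots$, set $\sigma=\min\{N^2/A_0,1/\gamma\}$ and $h=\sqrt{A_0/\sigma}$, and repeat the following $2N$ times.

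1. Set $A'=A+h$ and $w=(Ay+hv)/A'$.
2. Compute $(u,\tau,z)=\mathrm{Prox}(w,\sigma)$ and set $\beta=\sigma/\tau$.
3. Update simultaneously
$$y\leftarrow\frac{(1-\beta)Ay+\beta A'u}{A+\beta h},\qquad v\leftarrow v-\beta h\,\Pi\nabla G(u),\qquad A\leftarrow A+\beta h.$$
4. If $A\ge2A_0$, return $(2A_0,y,v)$.

The outer layer restarts until the duality gap is at most
$$\eta_0=\frac1{128\,\delta^2\Gamma m}.$$

**Algorithm 3: Accelerated distributed Newton.**

1. Set $A=\gamma$ and $y=v=0$.
2. Apply Epoch until $A=4\Gamma$.
3. Compute $(u,\tau,z)=\mathrm{Prox}(y,1/\Gamma)$. If $F(z)+G(y)>\eta_0$, set $v=y$ and $A=\Gamma$, and go to line 2.
4. From $x^{[0]}=z$, generate $x^{[1]},x^{[2]},\dots$ by Newton steps of size $1$ on $F$.

The method uses $n,\gamma,\Gamma,\delta$, but needs neither $\zeta$ nor $\Delta$. Besides solving (1), it computes $O(1)$ network averages of vectors or scalars per Newton step.

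## 5 Convergence Guarantees

We measure progress by the potential
$$E=A\,(G(y)-G^\star)+\tfrac12\|v-u^\star\|^2.$$

**Lemma 4.** *Suppose Algorithm 2 starts with $A=K\gamma$, where $K\ge1$ is a power of two, and with $\delta^2E\le t$. Then it does not increase $E$, and its number of Newton steps is*
$$O\Big(\min\Big\{\sqrt K,\ \big(1+(Kt)^{1/5}\big)\log(2K),\ \big(1+(nt)^{1/3}\big)\log(2K)\Big\}\Big).$$

Our main result follows.

**Theorem 1.** *Let Assumption 1 hold, let $0\le\epsilon\le1/4$, and put $\omega_j=\delta\sqrt{8\Gamma m\,(F(x^{[j]})-F^\star)}$. Algorithm 3 passes through the following phases.*

- ***Accelerated Phase:*** *it produces $x^{[0]}$, with $F(x^{[0]})-F^\star\le\eta_0$ and hence $\omega_0\le1/4$, within*
$$O\Big(\Lambda^2+\min\big\{\sqrt\kappa\,\log(2+R),\ \ \Lambda\,(\kappa R^2)^{1/5},\ \ \Lambda^2(nR^2)^{1/3}\big\}\Big) \tag{3}$$
*Newton steps.*
- ***Quadratic Decrease Phase:*** *while $\omega_j\ge4\epsilon$, we have $\omega_{j+1}\le2\omega_j^2$.*
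- ***Terminal Phase:*** *once $\omega_j<4\epsilon$, we have $\omega_{j+1}\le\min\{4/5,\,8\epsilon\}\,\omega_j$.*

*With the exact solver of Section 2 there is no terminal phase, and $F(x^{[j]})-F^\star\le4\eta_0\cdot4^{-2^j}$ for all $j\ge0$.*

To summarize (3), write $\ln_+=\max\{\ln,0\}$ and define
$$\mathcal N=\min\{\sqrt\kappa,\ (\kappa R^2)^{1/5},\ (nR^2)^{1/3}\},\qquad \mathcal T=\mathcal N\cdot\big(1+\ln_+(R/\kappa^{3/4})\big).$$
If $R\ge\kappa^{3/4}$, then $\mathcal N=\sqrt\kappa$. Otherwise one of the other two terms is the smallest. In both cases (3) is $O((1+\mathcal T)\Lambda^2)$.

## 6 Evaluation

We evaluate Theorem 1 analytically, first against known upper bounds and then against lower bounds.

### 6.1 Comparison with Earlier Bounds

We express every guarantee through $a$, since the initial duality gap governs the first phase in [1]. For small $\epsilon$, the constants of [1, Theorem 1] give progress of order $1/(p^2\chi^4\kappa\delta^2\Gamma)$ per iteration, against an initial gap of $n\Delta$.

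We grant the primal methods a free starting point with $F-F^\star\le\Delta$, which lies within $\sqrt{2\Delta/\gamma}$ of $x^\star$. Assumption 1 makes $\nabla^2F$ Lipschitz with constant $\delta\Gamma^2$. Lemma 1 makes $\nabla^2F$ stable on balls of radius $1/(\delta\Gamma)$, and $\nabla^2G$ stable on balls of radius $1/(\delta\sqrt n)$. The table omits logarithmic factors and additive logarithmic terms.

| Method | Global iteration bound |
|---|---|
| Dual Newton [1] | $np^2\chi^4\kappa a+\kappa^2\chi^4$ |
| Optimal first-order [2] | $\kappa^{1/2}$ |
| Accelerated decentralized cubic Newton [5] | $(\kappa^3a)^{1/6}$ |
| Optimal Lipschitz-Hessian methods on $F$ [6, 7, 8] | $(\kappa^3a)^{1/7}$ |
| Stable-Hessian acceleration [9, 10] on $F$, using Lemma 1 | $(\kappa a)^{1/3}$ |
| The same on $G$, using Lemma 1 | $(na)^{1/3}$ |
| **Theorem 1** | $\min\{\kappa^{1/2},(\kappa a)^{1/5},(na)^{1/3}\}$ |

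The last row is smaller than all the others when $\kappa^{-1}\ll a\ll\kappa^{3/2}$ and $n\gg\kappa^{3/5}a^{-2/5}$. For example, if $a=\Theta(1)$ and $n\ge\kappa$, the best of the other rows is $\kappa^{1/3}$ and ours is $\kappa^{1/5}$. These are worst-case comparisons. A primal method that is handed a much better starting point can be faster.

### 6.2 Lower Bounds

Consider any deterministic algorithm of the following kind. In each round, every node makes at most $M$ adaptive queries and then sends arbitrary messages to its neighbors. A query by node $i$ is a proper closed convex function $\pi$. The answer is the point $\arg\min(f_i+\pi)$, together with the value and all existing derivatives of $f_i$ there. After the last round, every node outputs a point.

This model includes primal, conjugate and proximal evaluations. In particular, it includes ADMM and Algorithm 3.

For $k\le n/2$, let $D_k\ge1$ be the largest graph distance between two disjoint sets of $k$ nodes.

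**Theorem 2.** *Fix a graph, constants $\gamma,\Gamma,\delta,R>0$ and a query budget $M$. In each case below, for all sufficiently large $p$ and every algorithm with at most $(L-2)D_k$ rounds, there are costs satisfying Assumption 1 and $\delta^2\zeta^2\le2a\le R^2$ on which every output $\hat x$ has the stated error.*

1. *Suppose $\mathcal N\ge40\Lambda^{2/3}$. Let $L=\lfloor\mathcal T/(20\Lambda^{2/3})\rfloor$ and $k=\lceil n\mathcal N^2/(100\kappa\Lambda^{4/3})\rceil$. Then*
$$F(\hat x)-F^\star\ge128\,\eta_0 .$$
2. *Suppose $\kappa\ge32$. Let $L\ge2$ be any integer and $k=\lceil n/8\rceil$. Then*
$$\delta^2\Gamma\,(F(\hat x)-F^\star)\ge\big(\min\{1,R\}/200\big)^{2^{L+1}}.$$

Part 1 shows that (3) is optimal up to a factor $O(\Lambda^{8/3})$ whenever $\mathcal N\ge40\Lambda^{2/3}$. This holds whether instances are classified by $\zeta$ or by $\Delta$. Part 2 shows that the doubly logarithmic dependence on the accuracy is also necessary.

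### 6.3 Communication Overhead

With matrix messages, Algorithm 3 reaches accuracy $\eta\le\eta_0$ in
$$O\Big(D\big[(1+\mathcal T)\Lambda^2+\log\log(4\eta_0/\eta)\big]\Big)$$
rounds. In Theorem 2 we always have $k\le\lceil n/8\rceil$. The factor $D$ is therefore necessary on every graph with $D_{\lceil n/8\rceil}=\Omega(D)$, including paths, cycles, square grids and stars. When $\mathcal N=(nR^2)^{1/3}$, we have $\mathcal N^2\le\kappa/n$, so part 1 has $k=1$ and $D_k=D$ on every graph.

With vector messages, the factor $D$ in the upper bound becomes $D+p$. We do not claim optimality in that model.

## 7 Conclusions & Future Work

Under the assumptions of [1], the number of Newton steps needed to reach quadratic convergence is governed by $\mathcal T$, up to powers of $\log\kappa$. On large networks with $R\le\kappa^{3/4}$, this is the fifth root of $\kappa R^2$. It remains open to close the logarithmic gap, to extend Theorem 2 to randomized methods, and to find the best dimension-dependent cost of these steps with vector messages.

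## A Synopsis

Appendices B–E prove Lemmas 1–4 in order. Appendix F proves Theorem 1, and Appendix G proves Theorem 2. Beyond standard convex analysis, we use only Grönwall's inequality and the operator monotonicity of the square root.

## B Proof of Primal-Dual Properties (Lemma 1)

Drop the index $i$. Since $S(u)=\nabla^2f(\nabla g(u))^{-1}$, the second part of Assumption 1 is equivalent to
$$\|S(u)-S(v)\|_{\rm op}\le\delta|\nabla g(u)-\nabla g(v)|. \tag{4}$$
Let $h=u-v$ and fix a vector $y$. For $t>0$,
$$[\nabla g(u+ty)-\nabla g(u)]-[\nabla g(v+ty)-\nabla g(v)]=\int_0^1[S(v+sh+ty)-S(v+sh)]\,h\,ds.$$
By (4), the integrand has norm at most $\delta|h|\,|\nabla g(v+sh+ty)-\nabla g(v+sh)|$. Divide by $t$ and let $t\to0$. Dominated convergence gives
$$|(S(u)-S(v))y|\le\delta|h|\int_0^1|S(v+sh)y|\,ds.$$
Apply this with $v+th$ in place of $u$. The function $\varphi(t)=|S(v+th)y|$ then satisfies $\varphi(t)\le\varphi(0)+\delta|h|\int_0^t\varphi$. By Grönwall's inequality, $|S(u)y|\le e^{\delta|h|}|S(v)y|$.

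As $y$ is arbitrary, $S(u)^2\preceq e^{2\delta|h|}S(v)^2$. Taking square roots proves the lemma. ∎

## C Proof of Dual Function Properties (Lemma 2)

Since $0\preceq S_i\preceq I/\gamma$ and $\sigma\le1/\gamma$, each matrix $(S_i+\sigma I)^{-1}$ lies between $\frac\gamma2I$ and $\frac1\sigma I$. This gives the first statement.

Let $\mathcal B=\{i:\delta|u_i-u_i'|>1\}$. For $i\notin\mathcal B$, Lemma 1 gives
$$(S_i(u_i)+\sigma I)^{-1}\preceq e\,(S_i(u_i')+\sigma I)^{-1}.$$
If $\mathcal B$ is nonempty, then
$$\frac1n\le\frac{|\mathcal B|}n<\delta^2\|u-u'\|^2\le\max\{1/n,\gamma\sigma\},$$
so $|\mathcal B|/n<\gamma\sigma$. The nodes of $\mathcal B$ therefore contribute at most $\gamma I\preceq2H_\sigma(u')$ to $H_\sigma(u)$. Altogether, $H_\sigma(u)\preceq(e+2)H_\sigma(u')\preceq5H_\sigma(u')$. ∎

## D Proof of Approximation Accuracy (Lemma 3)

We first record how inexact Newton steps behave.

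**Claim 1.** *Let $\Psi$ be strongly convex and $C^2$, with minimum value $\Psi^\star$. Suppose $\nabla^2\Psi(z')\preceq c\nabla^2\Psi(z'')$ for all $z',z''$ in the sublevel set $\{\Psi\le\Psi(z)\}$.*

*(a) If $c=5$, a Newton step of size $1/5$ from $z$ multiplies $\Psi-\Psi^\star$ by at most $e^{-1/27}$.*

*(b) If $1\le c\le3/2$, a Newton step of size $1$ multiplies it by at most $c^2(c-1+\epsilon c)^2$.*

*Proof.* Let $H=\nabla^2\Psi(z)$, $b=-\nabla\Psi(z)$ and $\lambda=|H^{-1}b|_H$. We may assume $\lambda>0$. Squaring the inequality in Definition 1, and then using $|d|_H\le(1+\epsilon)\lambda$, gives
$$b^{\mathsf T}d\ \ge\ \tfrac12\big(|d|_H^2+(1-\epsilon^2)\lambda^2\big)\ \ge\ \frac{|d|_H^2}{1+\epsilon}\ \ge\ \tfrac45|d|_H^2. \tag{5}$$
The set of $t\ge0$ with $\Psi(z+td)\le\Psi(z)$ is an interval $[0,t_1]$ with $t_1>0$, and equality holds at $t_1$. On this interval,
$$\Psi(z+td)\le\Psi(z)-t\,b^{\mathsf T}d+\tfrac c2t^2|d|_H^2. \tag{6}$$
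Taking $t=t_1$ and using (5) shows that $t_1\ge8/(5c)$. So in both cases the step stays in the sublevel set.

(a) By (5) and (6), the step decreases $\Psi$ by at least $(1-\epsilon^2)\lambda^2/10$. On the segment from $z$ to the minimizer $z^\star$ we have $\nabla^2\Psi\succeq H/5$, so $\Psi(z)-\Psi^\star\le5\lambda^2/2$. The relative decrease is at least $(1-\epsilon^2)/25\ge1/27$.

(b) Write $b=\bar H(z^\star-z)$, where $\bar H$ is the average Hessian on that segment. Since $H/c\preceq\bar H\preceq cH$, we have
$$|z+H^{-1}b-z^\star|_H\le(c-1)|z-z^\star|_H,\qquad\lambda\le c|z-z^\star|_H.$$
Hence $|z+d-z^\star|_H\le(c-1+\epsilon c)|z-z^\star|_H$. Every $z'$ in the sublevel set satisfies
$$\tfrac1{2c}|z'-z^\star|_H^2\le\Psi(z')-\Psi^\star\le\tfrac c2|z'-z^\star|_H^2,$$
and the claim follows. ∎

Let $u^\tau$ minimize $Q_\tau$ on $U$. Put $\rho_\tau=\|u^\tau-w\|$ and $\mathrm{err}_\tau(z)=\Phi_\tau(z)-\min\Phi_\tau$.

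**Claim 2.** *We have $\min\Phi_\tau=-Q_\tau(u^\tau)$, and for all $z$,*
$$\mathrm{err}_\tau(z)\ge\tfrac\tau2\|u_\tau(z)-u^\tau\|^2, \tag{7}$$
$$\mathrm{err}_{\tau/2}(z)\le\mathrm{err}_\tau(z)+\tfrac\tau2\|u_\tau(z)-w\|^2, \tag{8}$$
$$\rho_\tau\le\rho_{\tau/2}\le2\rho_\tau. \tag{9}$$

*Proof.* By strong convexity, for every $u$,
$$\langle z,u\rangle-Q_\tau(u)\le\Phi_\tau(z)-\tfrac12(\tau+1/\Gamma)\|u-u_\tau(z)\|^2. \tag{10}$$
Take $u=u^\tau$, which is orthogonal to $z$. This gives $\Phi_\tau(z)\ge-Q_\tau(u^\tau)$. Equality holds when $z$ is the constant tuple $\nabla Q_\tau(u^\tau)$. The first assertion and (7) follow.

Next, add to (10) the inequality
$$\tfrac\tau4\|u-w\|^2\le\tfrac\tau2\|u-u_\tau(z)\|^2+\tfrac\tau2\|u_\tau(z)-w\|^2$$
and maximize over $u$. We get $\Phi_{\tau/2}(z)\le\Phi_\tau(z)+\frac\tau2\|u_\tau(z)-w\|^2$. Since $\Phi_{\tau/2}\ge\Phi_\tau$ everywhere, (8) follows.

Finally, $\Pi\nabla G(u^\tau)=-\tau(u^\tau-w)$, and likewise for $\tau/2$. Monotonicity of $\nabla G$ and the Cauchy–Schwarz inequality give $(2\rho_\tau-\rho_{\tau/2})(\rho_\tau-\rho_{\tau/2})\le0$, which is (9). ∎

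**The invariant.** We show that whenever line 2 of Algorithm 1 is entered,
$$\mathrm{err}_\tau(z)\le2\tau\rho_\tau^2,\qquad\text{and either }\ \tau=1/\gamma\ \text{ or }\ 4\rho_\tau\le r(\tau). \tag{11}$$

At the start, $\tau=1/\gamma$ and $\nabla Q_\tau(w)-z=\Pi\nabla G(w)$. This vector has norm at most $2\tau\rho_\tau$, because $\nabla G$ is $\tau$-Lipschitz and $\|\Pi\nabla G(u^\tau)\|=\tau\rho_\tau$. Strong convexity gives
$$\Phi_\tau(z)\le-Q_\tau(w)+\frac{(2\tau\rho_\tau)^2}{2\tau}\le\min\Phi_\tau+2\tau\rho_\tau^2.$$

Now assume (11). By (7), any $z',z''$ in the current sublevel set of $\Phi_\tau$ satisfy $\|u_\tau(z')-u_\tau(z'')\|\le4\rho_\tau$. By Lemma 2, their Hessians agree within a factor $5$. (For $\tau=1/\gamma$, use the first statement of that lemma.) Claim 1(a) and (7) show that, after $J(\theta)$ steps,
$$\mathrm{err}_\tau(z)\le\tfrac\tau2\theta^2\rho_\tau^2,\qquad\|u_\tau(z)-u^\tau\|\le\theta\rho_\tau. \tag{12}$$
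In particular, at line 3,
$$\tfrac34\rho_\tau\le\|u_\tau(z)-w\|\le\tfrac54\rho_\tau. \tag{13}$$
If $\tau$ is then halved, (8), (9) and the test in line 3 give
$$\mathrm{err}_{\tau/2}(z)\le\tfrac\tau2\cdot\tfrac{26}{16}\rho_\tau^2\le2\cdot\tfrac\tau2\rho_{\tau/2}^2,\qquad4\rho_{\tau/2}\le8\rho_\tau\le\tfrac23r(\tau)\le r(\tau/2).$$
So (11) is preserved.

**The conclusions.** The step count is immediate from the algorithm. After line 4, (12) holds with $\theta=\gamma\tau/6\le1/6$. Since $u^\tau\in U$, we get $\|u-u^\tau\|\le\theta\rho_\tau$ and $\|u-w\|\ge\frac56\rho_\tau$.

1. The map $\Pi\nabla Q_\tau$ is $2/\gamma$-Lipschitz and vanishes at $u^\tau$. Hence $\|\Pi\nabla Q_\tau(u)\|\le\tau\rho_\tau/3\le\frac\tau2\|u-w\|$.

2. If $\tau>\sigma$, the norm test in line 3 failed. By (13), $\rho_\tau>r(\tau)/20\ge r(\sigma)/20$. Hence $\|u-w\|\ge r(\sigma)/24$.

3. Let $\Delta_w=G(w)-G^\star$. From $Q_\sigma(u^\sigma)\le G(w)$ we get $\sigma\rho_\sigma^2\le2\Delta_w$. Since $r(1/\Gamma)^2=1/(\delta^2m)$, the hypothesis gives $\rho_\sigma\le r(\sigma)/20$. By (9) and the argument for part 2, this forces $\tau=\sigma$.

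   Now add $\frac\sigma2\|u-w\|^2\le\sigma\|u-u_\sigma(z)\|^2+\sigma\|u_\sigma(z)-w\|^2$ to (10) and maximize over $u$. The left side becomes $F(z)$, so by (12),
$$F(z)\le\Phi_\sigma(z)+\sigma\|u_\sigma(z)-w\|^2\le-G^\star+\big(\tfrac1{32}+\tfrac{25}{16}\big)\sigma\rho_\sigma^2\le-G^\star+4\Delta_w.$$
   Adding $G(w)$ finishes the proof. ∎

## E Proof of Potential Change (Lemma 4)

The one-step estimate below follows [8]. Consider one repetition of lines 1–3 of Algorithm 2. Mark updated quantities by $+$, and put $\xi=\Pi\nabla G(u)$. The points $y,v,w,u$ all lie in $U$. Squaring the inequality in Lemma 3(1) gives
$$\langle\xi,w-u\rangle\ge\frac{\|\xi\|^2}{2\tau}+\frac{3\tau}8\|u-w\|^2. \tag{14}$$
By convexity and $A'w=Ay+hv$,
$$A'(G(u)-G^\star)\le A(G(y)-G^\star)+A'\langle\xi,u-w\rangle+h\langle\xi,v-u^\star\rangle,$$
$$A^+(G(y^+)-G^\star)\le(1-\beta)A(G(y)-G^\star)+\beta A'(G(u)-G^\star).$$
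Combining these and expanding $\frac12\|v^+-u^\star\|^2$ yields
$$E^+-E\le\beta A'\langle\xi,u-w\rangle+\tfrac12\beta^2h^2\|\xi\|^2.$$
We have $\beta h^2=A_0/\tau\le A'/\tau$ and $\beta\tau=\sigma$. So (14) gives
$$E^+\le E-\tfrac38A_0\sigma\|u-w\|^2. \tag{15}$$
Lowering $A$ to $2A_0$ on return cannot increase $E$ either.

Suppose the block with parameter $N$ ends without returning. A repetition with $\tau=\sigma$ raises $A$ by $h\ge A_0/N$, so there were fewer than $N$ of these. More than $N$ repetitions therefore had $\tau>\sigma$. In particular $\sigma<1/\gamma$, which means that $\sigma=N^2/A_0$ and $N<\sqrt K$.

By (15) and Lemma 3(2), each repetition with $\tau>\sigma$ lowers $E$ by at least $N^2r(\sigma)^2/1536$. Since $E\ge0$ and $\gamma\sigma=N^2/K$,
$$\max\{N^3/n,\ N^5/K\}\le1536\,t.$$
The algorithm thus returns, and its last block satisfies
$$N\le2\sqrt K,\qquad N=O\big(1+\min\{(Kt)^{1/5},(nt)^{1/3}\}\big).$$

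By Lemma 3, block $N$ takes $O(N\log(2+K/N^2))$ Newton steps. Summing over powers of two up to $2\sqrt K$ gives $O(\sqrt K)$. Bounding the logarithm by $O(\log(2K))$ and summing up to the last block gives the other two bounds. ∎

## F Proof of Convergence Phases (Theorem 1)

**Accelerated phase.** Number the passes through lines 2–3 of Algorithm 3 by $s=0,1,\dots$. Initially $E=\gamma\Delta+\zeta^2/2\le\zeta^2$, by (2). After line 2 we have $G(y)-G^\star\le E/(4\Gamma)$. By strong convexity, the potential after a restart is
$$\Gamma(G(y)-G^\star)+\tfrac12\|y-u^\star\|^2\le2\Gamma(G(y)-G^\star)\le E/2.$$
So $\delta^2E\le t_s:=2^{-s}R^2$ throughout pass $s$.

If $mt_s\le1/200$, then $G(y)-G^\star\le1/(800\delta^2\Gamma m)$ at line 3. Lemma 3(3) then gives $F(z)+G(y)\le\eta_0$, and the phase ends. Hence a pass $s\ge1$ occurs only if $mt_s>1/400$. Whenever the phase ends, $G(y)\ge-F^\star$ gives $F(z)-F^\star\le\eta_0$.

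Pass $0$ has epochs with $K=1,2,\dots,2\kappa$, and its line 3 takes $O(\Lambda)$ steps. By Lemma 4, it costs
$$O\big(\Lambda^2+\min\{\sqrt\kappa,\ \Lambda(\kappa R^2)^{1/5},\ \Lambda^2(nR^2)^{1/3}\}\big).$$
A pass $s\ge1$ has two epochs, with $K=\kappa$ and $K=2\kappa$. Both $\kappa t_s$ and $nt_s$ exceed $1/400$, and $\Lambda=O(\sqrt\kappa)$. So this pass costs
$$O\big(\min\{\sqrt\kappa,\ \Lambda(\kappa t_s)^{1/5},\ \Lambda(nt_s)^{1/3}\}\big).$$
The last two expressions sum geometrically over $s$. For the first bound in (3), only $O(\log(2+R))$ passes have $t_s\ge1$, and each costs $O(\sqrt\kappa)$. The later passes together cost $O(\Lambda\kappa^{1/5})=O(\sqrt\kappa)$. This proves (3).

**Quadratic and terminal phases.** Let $B_i(x)=f_i(x)-f_i(x^\star)-\nabla f_i(x^\star)^{\mathsf T}(x-x^\star)$. These numbers are nonnegative and have mean $F(x)-F^\star$. Smoothness and strong convexity give the two bounds
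$$|\nabla f_i(x)-\nabla f_i(x^\star)|^2\le2\Gamma B_i(x)\le2\Gamma n\,(F(x)-F^\star),$$
$$|\nabla f_i(x)-\nabla f_i(x^\star)|^2\le\Gamma^2|x-x^\star|^2\le2\Gamma\kappa\,(F(x)-F^\star).$$
Thus $\delta|\nabla f_i(x)-\nabla f_i(x')|\le\omega_j$ for all $x,x'$ in the sublevel set of $x^{[j]}$. Since $\nabla^2f_i(x)=S_i(\nabla f_i(x))^{-1}$, Lemma 1 gives $\nabla^2F(x)\preceq c\nabla^2F(x')$ on that set, with $c=e^{\omega_j}$.

If $\omega_j\le1/4$, then $c(c-1)\le\frac32\omega_j$ and $c^2\le\frac53$. By Claim 1(b),
$$\omega_{j+1}\le\big(\tfrac32\omega_j+\tfrac53\epsilon\big)\,\omega_j.$$
The factor in parentheses is at most $4/5$, so $\omega_j\le1/4$ for all $j$. It is at most $2\omega_j$ if $\omega_j\ge4\epsilon$, and at most $8\epsilon$ otherwise. For $\epsilon=0$, induction gives $2\omega_j\le2^{-2^j}$. The last assertion follows from $F(x^{[j]})-F^\star=16\eta_0\omega_j^2$. ∎

## G Proof of Lower Bounds (Theorem 2)

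We split a chain between two distant groups of nodes, as in [14, 2], and use flat regions to hide its links from proximal queries, as in [15]. A doubly logarithmic lower bound for Lipschitz Hessians appears in [7]. Here the chain is built in the dual so that Assumption 1 holds, and the group size $k$ is tuned to produce the fifth root.

The rescaling $f\mapsto f(\delta\Gamma\,\cdot)/(\delta^2\Gamma)$ turns an instance with $\Gamma=\delta=1$ into one with general constants. It preserves $\kappa$, $\delta\zeta$, $a$ and $\delta^2\Gamma(F-F^\star)$. So assume $\Gamma=\delta=1$ and $\gamma=1/\kappa$. Let $s(t)=\min\{e^{\max\{t,0\}},\kappa\}$. Let $\psi$ be the convex function with $\psi''=s-1$ that vanishes on $(-\infty,0]$.

**Claim 3.** *Let $L\ge2$, $k\le n/2$ and $\nu:=(n-2k)/(k\kappa)\le1/2$. Let $b_0>\dots>b_L>b_{L+1}=0$, and suppose that for $j=1,\dots,L$,*
$$\psi'(t_j)>\sqrt2\,b_j,\qquad\text{where }\ t_j=\frac{b_{j-1}-2(1+\nu)b_j+b_{j+1}}{\sqrt2\,(2+\nu)}. \tag{16}$$
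*Let $p\ge L+1+n(MLD_k+1)$. For every algorithm with at most $(L-2)D_k$ rounds, some instance satisfying Assumption 1 has, for every output $\hat x$,*
$$2a\le\frac kn\,b_0(b_0-b_1+\nu b_0),\qquad F(\hat x)-F^\star\ge\frac{k\,b_L^2}{13\,n}.$$

*Proof.* **The costs.** Take disjoint sets $V_0,V_1$ of $k$ nodes at distance $D_k$, and write $V_j$ for $V_{j\bmod2}$. Orthonormal vectors $v_0,\dots,v_L$ will be chosen below. Put $c_j=(v_{j-1}+v_j)/\sqrt2$. By (16), there are offsets $o_j>0$ with $\psi'(t_j-o_j)=\sqrt2b_j$. We call $\psi(c_j^{\mathsf T}u-o_j)$ *link $j$*, for $1\le j\le L$. Define the costs through their conjugates:
$$g_i(u)=\begin{cases}\frac12|u|^2+b_0v_0^{\mathsf T}u+\sum_{j\text{ even}}\psi(c_j^{\mathsf T}u-o_j),&i\in V_0,\\[2pt] \frac12|u|^2+\sum_{j\text{ odd}}\psi(c_j^{\mathsf T}u-o_j),&i\in V_1,\\[2pt] \frac\kappa2|u|^2,&\text{otherwise.}\end{cases}$$

In each of the first two lines, the directions that occur are orthonormal. So $\nabla^2g_i$ is diagonal in a fixed orthonormal basis, with entries $1$ or $s(c_j^{\mathsf T}u-o_j)$, all in $[1,\kappa]$. We have $|s(t)-s(t')|\le|\int_{t'}^ts|$, and this integral is the change in the corresponding coordinate of $\nabla g_i$. Hence (4) holds with $\delta=1$, and every $f_i=g_i^*$ satisfies Assumption 1.

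By the same separability, the cost of a node in $V_0$ is $\frac12|x-b_0v_0|^2$, and that of a node in $V_1$ is $\frac12|x|^2$, plus one term $\varphi_j(c_j^{\mathsf T}x)$ for each link it holds. Here $\varphi_j$ vanishes on $(-\infty,o_j)$. Consequently:

$(\ast)$ If $c_j^{\mathsf T}x=0$, deleting link $j$ changes no cost in a neighborhood of $x$.

**The optimum.** Put
$$P_0=b_0v_0+\sqrt2\sum_{j\text{ even}}b_jc_j,\qquad P_1=\sqrt2\sum_{j\text{ odd}}b_jc_j,\qquad x^\star=\frac{P_0+P_1}{2+\nu}=\sum_{j=0}^L\frac{b_j+b_{j+1}}{2+\nu}\,v_j,$$
where the first two sums run over links. Let $u_i^\star$ equal $x^\star-P_0$ on $V_0$, $x^\star-P_1$ on $V_1$, and $x^\star/\kappa$ elsewhere. Then
$$\sum_iu_i^\star=-k\nu x^\star+(n-2k)x^\star/\kappa=0.$$
For $i\in V_j$ we have $c_j^{\mathsf T}u_i^\star=t_j$. By the choice of offsets, $\nabla g_i(u_i^\star)=x^\star$ at every node. So $x^\star$ and $u^\star$ are the primal and dual optima.

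We have $G(0)=0$, and every term of $G$ other than the linear one is nonnegative. Therefore
$$a=-G(u^\star)\le\frac kn\,b_0\Big(b_0-\frac{b_0+b_1}{2+\nu}\Big)\le\frac k{2n}\,b_0(b_0-b_1+\nu b_0).$$

**The price of missing the last link.** Let $F'$ and $G'$ be the objectives with link $L$ deleted. Then $G'\le G$, and $G'$ is $1$-strongly convex. It is invariant under reflecting $v_L$ at all nodes, so every entry of its minimizer on $U$ is orthogonal to $v_L$.

On the other hand, $v_L^{\mathsf T}u_i^\star=b_L/(2+\nu)\ge\frac25b_L$ for the $k$ nodes of $V_{L+1}$. Hence
$$G^\star\ge G'(u^\star)\ge\min_UG'+\frac{kb_L^2}{13n}.$$
If $c_L^{\mathsf T}\hat x=0$, then $(\ast)$ and duality give
$$F(\hat x)=F'(\hat x)\ge-\min_UG'\ge F^\star+\frac{kb_L^2}{13n}.$$

**Choosing the directions.** Divide the rounds into periods $1,\dots,L-2$ of $D_k$ rounds each. An answer given to one group cannot influence a query of the other group in the same period. Nodes outside the two groups are always answered with their fixed cost. Choose $v_0$ arbitrarily. In period $j$, proceed as follows.

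1. Run the nodes of $V_{j+1}$ through the period, answering with only their links of index less than $j$.
2. Choose $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to all points returned so far.
3. Run the nodes of $V_j$ through the period, answering with only their links of index at most $j$.

At the end, choose $v_{L-1}$ and $v_L$ orthogonal to the earlier vectors, all returned points and all outputs. The bound on $p$ leaves room for these choices.

Suppose link $l$ was omitted when a point $x$ was returned. Then $l\ge j+1$ in step 1, and $l\ge j+2$ in step 3. In both cases $v_{l-1}$ and $v_l$ were chosen after $x$, so $c_l^{\mathsf T}x=0$.

By $(\ast)$, the cost used for the answer agrees with the final cost $f_i$ near $x$. Thus $x$ is a local, and hence the global, minimizer of $f_i+\pi$, and the reported derivatives are correct. The simulated run is therefore the true run on the final instance. Every output is orthogonal to $c_L$, which proves the claim. ∎

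**Part 1 of Theorem 2.** Put $\ell=\mathcal N/(20\Lambda^{2/3})\ge2$ and $K=32\ell^2\le\kappa$. Then $L\ge2$, $k=\lceil4n\ell^2/\kappa\rceil\le\lceil n/8\rceil\le n/2$, and $\nu\le1/(4\ell^2)$. Take
$$b_j=B\Big(\cosh\frac{L+1-j}{\ell}-1\Big),\qquad B=8\ell^2\ln K.$$
Then
$$b_{j-1}-2b_j+b_{j+1}=2\big(\cosh(1/\ell)-1\big)(b_j+B)\ge\frac{b_j+B}{\ell^2}.$$
Since $\sqrt2(2+\nu)\le4$, it follows that $t_j\ge(b_j+B)/(8\ell^2)=\ln K+4b_j/K$. On $[\ln K,\infty)$ we have $\psi''\ge K-1$. So $\psi'(t_j)\ge4b_j(K-1)/K>\sqrt2b_j$, which is (16).

Let $X=e^{(L+1)/\ell}$. Then $b_0\le BX/2$ and $b_0-b_1+\nu b_0\le BX/\ell$. Using $B\le8\ell^2\Lambda$ and $k/n\le1/n+4\ell^2/\kappa$, Claim 3 gives
$$2a\le32\Lambda^2X^2\Big(\frac{\ell^3}n+\frac{4\ell^5}\kappa\Big)\le\frac{X^2}{200}\max\Big\{\frac{\mathcal N^3}n,\frac{\mathcal N^5}\kappa\Big\}\le\frac{X^2}{200}\min\{R^2,\kappa^{3/2}\}.$$
By the choice of $L$, we have $(L+1)/\ell\le2+\ln_+(R/\kappa^{3/4})$. Thus $X^2\le e^4\max\{1,R^2/\kappa^{3/2}\}$, and so $2a\le R^2$.

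Finally, $b_L\ge B/(2\ell^2)\ge4$ and $k/n\ge1/m$. The error is therefore at least $1/m=128\eta_0$.

**Part 2 of Theorem 2.** Here $\nu\le8/\kappa\le1/4$. Take $b_0=\min\{1,R\}$ and $b_j=b_{j-1}^2/200$ for $1\le j\le L$. Then $t_j\ge(b_{j-1}-3b_j)/4\ge b_{j-1}/8$. The function $\psi'$ is nondecreasing, and $\psi'(t)\ge t^2/2$ on $[0,1]$. Hence
$$\psi'(t_j)\ge b_{j-1}^2/128>\sqrt2\,b_j,$$
which is (16). Claim 3 gives $2a\le b_0^2\le R^2$. Since $b_L=200(b_0/200)^{2^L}$, the error is at least $b_L^2/104\ge(b_0/200)^{2^{L+1}}$.

In both parts, $\delta^2\zeta^2\le2a$ by (2). ∎
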